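\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Eb}{\mathbb E}
\newcommand{\Rb}{\mathbb R}
\newcommand{\Bb}{\mathbb B}
\newcommand{\one}{\mathbf 1}
\newcommand{\gb}{\mathbf g}
\newcommand{\Ph}{\widehat P}
\newcommand{\wh}{\widehat w}
\newcommand{\qh}{\widehat q}
\newcommand{\Vc}{\mathcal V}

\title{Predicting Current Outcomes Under General Survey Designs:\\
Optimal Coverage Rates for Weighted Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
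\maketitle

\begin{abstract}
An outcome recorded in an earlier survey wave can be predicted for the current population by weighted conformal prediction, provided that the covariate shift between waves can be estimated. Lee, Jung and Hong (2026) bounded the resulting undercoverage for independent respondents, with rate $(\log n/n)^{1/d}$ for $d\ge3$ continuous covariates, and left general designs open. We prove a finite-sample, two-sided bound that asks of the design only a variance inequality with an effective sample size $\nu$. In their model, our coverage error after selection among $L$ scores is of order $\sqrt{\log(eL)/n}$ in every dimension. Under a general design and for a single score, the error is of order $\nu^{-1/2}+\nu^{-s/(s+d)}$, where $s$ is the combined smoothness of the density ratio and the conditional score distribution. This rate is minimax, even if the only dependence comes from unlabeled pairs of respondents. Root-$\nu$ calibration is therefore possible exactly when $s\ge d$. When the outcome law is unrestricted, we also determine the minimax cost of selecting a score.
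\end{abstract}

\section{Introduction}

Repeated surveys often stop measuring a variable while continuing to record its predictors. Prediction sets for the missing variable must then be calibrated on an earlier wave, whose population and sampling rates differ from those of interest. \citet{lee} addressed this problem with weighted conformal prediction (WCP). Their main theorem bounds the undercoverage of a set selected from $L$ candidates by a sampling term plus the $L^1$ error of the estimated weights.

Two features limit that guarantee. First, respondents must be independent and identically distributed within strata. This excludes dependence within households or sampling clusters, and the authors pose the extension to fully general designs as an open problem. Second, the weight error enters at first order. Although the density ratio is assumed to be a Gaussian mixture, the rate is only $(\log n/n)^{1/d}$ for $d\ge3$.

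Other work treats these difficulties separately. For independent data, WCP with an unknown ratio has been analyzed through $L^1$ error bounds \citep{lei,wang}, group weights \citep{gwcp}, doubly robust calibration \citep{yang}, and regularized quantile regression \citep{joshi}. \citet{pourb} obtains root-$n$ limit laws for parametric ratios, and \citet{isaev} give minimax bounds for known ratios. For the related problem of estimating a mean, first-order nuisance errors can be removed by methods that use independent subsamples \citep{newey,gu}; combined smoothness $s>d/2$ then suffices for the root-$n$ rate \citep{liu}. On the survey side, \citet{wieczorek} and \citet{luo} construct valid prediction sets for several known designs, including cluster samples, within a single population. \citet{zaytsev} study kernel mean matching for risk estimation under dependent sampling. To our knowledge, the attainable coverage error has not been determined when the shift is unknown and the design is general.

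This paper makes three contributions, summarized in Table~\ref{tab:rates}. First, we prove a coverage bound with explicit constants for any design that satisfies a second-moment inequality. The method uses nonnegative calibration weights and needs no stratum labels, cluster labels or joint inclusion probabilities. Second, in the model of \citet{lee}, we obtain the root-$n$ rate in every dimension, with no dependence on the number or sizes of the strata. We also show that their weights cannot attain this rate. Third, we prove matching lower bounds. These show that dependence can change the exponent of the problem: hidden clusters of size two raise the smoothness needed for root-$n$ calibration to $s\ge d$.

\begin{table}[t]
\centering
\caption{Order of the coverage error for one score. Here $n$ is the smaller sample size of the two waves, $\nu$ is the effective sample size, and $\epsilon>0$ is arbitrary.}
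\label{tab:rates}
\begin{tabular}{lcc}
\toprule
Setting & \citet{lee} & This paper\\
\midrule
Their model, $d=1,2$ & $n^{-1/(2+\epsilon)}$ & $n^{-1/2}$\\
Their model, $d\ge3$ & $(\log n/n)^{1/d}$ & $n^{-1/2}$\\
General design, $s\ge d$ & not covered & $\nu^{-1/2}$ (minimax)\\
General design, $s<d$ & not covered & $\nu^{-s/(s+d)}$ (minimax)\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:background} recalls the earlier bound and calibration weighting. Section~\ref{sec:framework} sets out our assumptions, and Section~\ref{sec:method} describes the method. Sections~\ref{sec:upper} and~\ref{sec:lower} state the upper and lower bounds. All proofs are in the supplement.

\section{Background}\label{sec:background}

\subsection{Weighted Conformal Prediction Across Survey Waves}

A unit is a pair $T=(U,Y)$, where $Y$ is the outcome and $U=(X,Z)$ consists of continuous covariates $X\in\Rb^d$, $d\ge1$, and a category $Z$ with finitely many values. The category determines a demographic subgroup $\gb$. Wave $1$ records $T$, and wave $2$ records only $U$. Given a score $S$, WCP \citep{wcp} outputs $\{y:S(u,y)\le\qh\}$, where $\qh$ is a quantile of the wave-$1$ calibration scores, weighted by the ratio of the target and source covariate densities.

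\citet{lee} work under the following conditions.
\begin{enumerate}
\item[(M1)] Units are independent, and those of subgroup $\gb$ in wave $t$ have law $P_{t\gb}$. Sampling and response are independent of their values. The target is $P_2=\sum_\gb p_{2\gb}P_{2\gb}$, with known shares $p_{2\gb}>0$.
\item[(M2)] The law of $Y$ given $U$ is common to both waves, and each category has positive probability in both.
\item[(M3)] Given $Z=z$, the two laws of $X$ share a compact convex support with nonempty interior. On it, the wave-$2$ density is bounded away from zero. The density ratio $r_z$ is bounded away from zero and infinity, and is a location mixture of Gaussian kernels with a finite mixing measure on that support.
\item[(M4)] Units are drawn with probability proportional to size within $H$ strata, and subgroup counts are treated as exactly multinomial.
\end{enumerate}
Let $\mathcal D$ be the data used to fit the scores and weights. Their Theorem~2, which builds on \citet{aggregation}, shows that with probability tending to one, the undercoverage given $\mathcal D$ is at most a constant times
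\begin{equation}\label{eq:lee}
\sqrt{\log(2HL)}\,\Big\{\max_{i\le H}\|\wh_i-w_i\|_{L^1}+\big(\min_{i\le H}n_{1i}\big)^{-1/2}\Big\}.
\end{equation}
Here $w_i$, $\wh_i$ and $n_{1i}$ are the true weight, the estimated weight and the sample size in stratum $i$. Estimating $r_z$ by KLIEP \citep{kliep} gives their rates in Table~\ref{tab:rates}.

\subsection{Calibration Weighting}

Calibration adjusts survey weights so that the weighted totals of chosen auxiliary variables equal given benchmarks \citep{deville}. We use its linear form, with local polynomials as auxiliary variables and the second wave as the benchmark. These ingredients are classical: see \citet{breidt} for local polynomials in surveys, \citet{harms} for calibrated quantiles, and \citet{chan} for calibration on a growing basis. Our contribution is the coverage analysis under general dependence and the proof that the resulting rates are optimal.

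\section{Weighted Conformal Prediction Under General Designs}\label{sec:framework}

\subsection{Notation and Objectives}

Write $\mu f=\int f\,d\mu$ and $[L]=\{1,\dots,L\}$, and let $|\cdot|$ be the Euclidean norm and $\Bb(x,r)$ the closed ball. Let $P_1$ and $P_2$ be the source and target laws of $T$. The calibration sample and the current sample are represented by finitely supported random measures
\[
\Ph_1=\sum_i W_{1i}\delta_{T_{1i}},\qquad \Ph_2=\sum_i W_{2i}\delta_{U_{2i}},
\]
with observed base weights $W_{ti}>0$. The real-valued scores $S_1,\dots,S_L$ are fixed. If they are fitted on training data, all assumptions and probabilities are conditional on those data.

Put $F_\ell(q)=P_2(S_\ell\le q)$ and $m_{\ell,q}(u)=P_1(S_\ell\le q\mid U=u)$. The set with threshold $\qh_\ell$ has realized coverage $F_\ell(\qh_\ell)$. For $\alpha\in(0,1)$, define
\[
\Delta=\max_{\ell\in[L]}\Delta_\ell,\qquad
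\Delta_\ell=\begin{cases}
|1-\alpha-F_\ell(\qh_\ell)|&\text{if $F_\ell$ is continuous},\\
\{1-\alpha-F_\ell(\qh_\ell)\}_+&\text{otherwise}.
\end{cases}
\]
A bound on $\Delta$ controls undercoverage under every selection rule. For continuous scores it controls overcoverage as well.

\subsection{Assumptions on the Shift and the Design}

\begin{assumption}[Covariate shift]\label{ass:shift}
$dP_2=w(U)\,dP_1$ for an unknown function $w$.
\end{assumption}

\begin{assumption}[General design]\label{ass:design}
There are $\nu\ge1$ and $\tau\ge\nu^{-1/2}$ such that, for $t=1,2$,
\begin{align}
\Eb(\Ph_tf-P_tf)^2&\le P_tf^2/\nu,\label{eq:nu}\\
\Eb\max_{\ell\in[L]}(\Ph_tf_\ell-P_tf_\ell)^2&\le\tau^2P_t\max_{\ell\in[L]}f_\ell^2,\label{eq:tau}
\end{align}
for all $P_t$-square-integrable $f,f_1,\dots,f_L$, which are functions of $U$ when $t=2$.
\end{assumption}

Only \eqref{eq:nu} is a restriction, since it implies \eqref{eq:tau} with $\tau=\sqrt{L/\nu}$. The parameter $\tau$ records any better control of maxima that the design provides. The two waves may be dependent, as in a panel survey.

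\begin{proposition}[Designs that satisfy Assumption~\ref{ass:design}]\label{prop:design}
Fix $t\in\{1,2\}$.
\begin{enumerate}
\item[(a)] Suppose that $\Eb\Ph_t=P_t$ and that $\Ph_t$ is a finite sum of independent random measures, each of mass at most $1/\nu$. Then \eqref{eq:nu} and \eqref{eq:tau} hold with $\tau=4\sqrt{\log(eL)/\nu}$.
\item[(b)] Let $T_1,\dots,T_N$ be a population with average marginal law $P_t$, whose matrix of pairwise maximal correlations has row sums at most $\kappa$. Draw a sample by any design with inclusion probabilities $\pi_i>0$ and joint inclusion probabilities $\pi_{ij}$, which may depend on the population values. Suppose that the matrix $(\pi_{ij}/(\pi_i\pi_j)-1)$ has largest eigenvalue at most $\lambda$ almost surely. Then the weights $W_{ti}=1/(N\pi_i)$ satisfy \eqref{eq:nu} with $\nu=N/(\kappa+\lambda)$. If $\pi_i\ge\pi_0$ and $\pi_{ij}\le\pi_i\pi_j$ for $i\ne j$, one may take $\lambda=2/\pi_0$.
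\end{enumerate}
\end{proposition}

Part (a) permits arbitrary dependence within clusters and any number of strata. Part (b) includes multistage and outcome-dependent sampling, with no multinomial approximation. The largest eigenvalue of the design covariance is a familiar measure of worst-case precision; see, for example, \citet{harshaw}.

Explicit rates require regularity. For $\beta>0$, call $f$ \emph{$(\beta,M)$-smooth} on $K$ if, for each $x\in K$, some polynomial $p_x$ of degree less than $\beta$ satisfies $|f(x')-p_x(x')|\le M|x'-x|^\beta$ for all $x'\in K$. For $\beta=0$, require only $|f|\le M$.

\begin{assumption}[Regularity]\label{ass:smooth}
There are $\beta>0$, $\gamma\ge0$ and $M\ge2$ such that, for each $z$, the $P_1$-support $K_z$ of $X$ given $Z=z$ is compact and the following hold.
\begin{enumerate}
\item[(i)] For $x\in K_z$ and $0<r\le1$, the set $K_z\cap\Bb(x,r)$ contains a ball of radius $r/M$.
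\item[(ii)] The joint $P_1$-density of $(X,Z)$ is at least $1/M$ on $K_z\times\{z\}$. If $\beta\le d/2$, it is also at most $M$.
\item[(iii)] On $K_z$, the function $w(\cdot,z)$ takes values in $[1/M,M]$ and is $(\beta,M)$-smooth, and every $m_{\ell,q}(\cdot,z)$ is $(\gamma,M)$-smooth.
\end{enumerate}
\end{assumption}

We write $s=\beta+\gamma$. The case $\gamma=0$ places no condition on the outcome or the scores.

\section{Proposed Method}\label{sec:method}

\paragraph{(a) Cells and auxiliary variables.}
Fix a partition of the covariate support into cells $A_1,\dots,A_J$ of positive $P_1$-probability. For each $j$, fix a linear space $\Vc_j$ of functions that vanish outside $A_j$, with $\one_{A_j}\in\Vc_j$ and $\dim\Vc_j\le k$.

Under Assumption~\ref{ass:smooth} we use \emph{polynomial cells of width $h\in(0,1]$}. In each $K_z$, take centers at mutual distance at least $h$ such that every point of $K_z$ is within $2h$ of a center. Assign each point to its nearest center, breaking ties by a fixed order. Let $\Vc_j$ consist of the polynomials of degree less than $\max(\beta,\gamma)$ on the $j$th cell.

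\paragraph{(b) Calibration of the weights.}
For any basis vector $\phi_j$ of $\Vc_j$, set
\begin{equation}\label{eq:weights}
\wh(u)=\phi_j(u)^\top\big(\Ph_1\phi_j\phi_j^\top\big)^{-1}\Ph_2\phi_j,\qquad u\in A_j,
\end{equation}
provided that the matrix is invertible and the result is nonnegative at all calibration points in $A_j$. Otherwise use the constant $\Ph_2(A_j)/\Ph_1(A_j)$ on that cell, or zero if $\Ph_1(A_j)=0$. The weights do not depend on the basis, and always satisfy
\begin{equation}\label{eq:mass}
0\le\Ph_1(\wh\one_{A_j})\le\Ph_2(A_j).
\end{equation}

\paragraph{(c) Construction of the prediction sets.}
With $\inf\emptyset=+\infty$, put
\[
\qh_\ell=\inf\big\{q:\Ph_1(\wh\one\{S_\ell\le q\})\ge1-\alpha\big\},\qquad
\widehat C_\ell(u)=\{y:S_\ell(u,y)\le\qh_\ell\}.
\]
Steps (b) and (c) use the same units, so the calibration sample need not be divided into independent parts.

\paragraph{(d) Selection of the prediction set.}
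Report $\widehat C_{\widehat\ell}$, where $\widehat\ell$ is any function of the data, such as the index with the smallest average set size.

\section{Theoretical Guarantee}\label{sec:upper}

Let $\Pi$ be the $L^2(P_1)$-projection onto $\Vc_1\oplus\dots\oplus\Vc_J$. Define
\[
\Lambda_j=\sup\{v(u)^2:u\in A_j,\ v\in\Vc_j,\ P_1v^2\le1\},\qquad
\Lambda=\sum_{j=1}^JP_1(A_j)\Lambda_j.
\]
The quantity $\Lambda$ measures the size of the calibration space. If each $\Vc_j$ contains only constants, then $\Lambda=J$ for every covariate distribution.

\begin{theorem}[Coverage under a general design]\label{thm:main}
Let Assumptions~\ref{ass:shift} and~\ref{ass:design} hold. Suppose that $\Lambda<\infty$, $w\le B$ and $1/B\le\Pi w\le B$ for some $B\ge1$. Then, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\Delta\le D+6B\sqrt{\frac{k}{\delta}}\;\tau
+\frac{204B^5k}{\delta}\min\bigg\{\frac{\tau\Lambda}{\sqrt\nu},\sqrt{\frac\Lambda\nu}\bigg\},
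\end{equation}
where $D=\sup_{\ell,q}\big|P_1\{(w-\Pi w)(m_{\ell,q}-\Pi m_{\ell,q})\}\big|$.
\end{theorem}

The first term is an approximation error, at most $\frac12P_1|w-\Pi w|$, and is not multiplied by a selection factor. The second is the cost of sampling and selection. The third is the cost of estimating the weights. For one score we may take $\tau=\nu^{-1/2}$, and this term is then of order $\Lambda/\nu$. It is the \emph{square} of the stochastic weight error $\sqrt{\Lambda/\nu}$ that would enter \eqref{eq:lee}.

To optimize the bound, put
\begin{equation}\label{eq:rate}
\rho_h=\min\bigg\{\frac{\tau h^{-d}}{\sqrt\nu},\sqrt{\frac{h^{-d}}\nu}\bigg\},\qquad
e_*=\min\bigg\{\Big(\frac\tau{\sqrt\nu}\Big)^{\frac s{s+d}},\ \nu^{-\frac s{2s+d}}\bigg\}.
\end{equation}
Substitution shows that $h_*=e_*^{1/s}\le1$ satisfies $\rho_{h_*}=h_*^s=e_*$.

\begin{corollary}[Rates under a general design]\label{cor:rate}
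Under Assumptions~\ref{ass:shift}--\ref{ass:smooth}, polynomial cells of width $h$ give, with probability at least $1-\delta$,
\[
\Delta\le C\big(h^s+\tau/\sqrt\delta+\rho_h/\delta\big),
\]
where $C$ depends only on $d,\beta,\gamma,M$. In particular, $h=h_*$ gives $\Delta=O_p(\tau+e_*)$.
\end{corollary}

For one score the rate is $\nu^{-1/2}+\nu^{-s/(s+d)}$. If $s\ge d$, then $e_*\le\tau$, and estimating the shift does not affect the order of the bound.

We now return to the model of \citet{lee}. Condition on which units are sampled and respond. Within each subgroup, randomly assign half of the complete wave-$1$ cases to training, rounding up, and the rest to calibration. Let $n_{1\gb}\ge1$ and $n_{2\gb}\ge1$ be the calibration and wave-$2$ counts, and set
\begin{equation}\label{eq:leeweights}
W_{ti}=\frac{p_{2\gb}}{n_{t\gb}}\ \text{ in subgroup }\gb,\qquad
\nu=\min_{t,\gb}\frac{n_{t\gb}}{p_{2\gb}},\qquad h=\nu^{-1/(4d)}.
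\end{equation}
As centers, use a maximal $h$-separated subset of the training covariates in each category, with a single cell if there are none. Use polynomials of degree less than $2d$. These choices require neither the supports nor the Gaussian bandwidths.

\begin{corollary}[Root-$n$ coverage in every dimension]\label{cor:lee}
Under (M1)--(M3), this procedure satisfies
\[
\Eb\Delta\le C\sqrt{\frac{\log(eL)}\nu},
\]
where $C$ depends only on the covariate laws and the shares $p_{2\gb}$.
\end{corollary}

When every subgroup has a nonvanishing share of both samples, $\nu$ is of the order of the smaller total sample size $n$. For any part $\mathcal D$ of the data and an independent $(U_2,Y_2)\sim P_2$, Markov's inequality then gives
\[
\Pb\big(Y_2\in\widehat C_{\widehat\ell}(U_2)\mid\mathcal D\big)\ge1-\alpha-O_p\Big(\sqrt{\log(eL)/n}\Big).
\]
This improves the rate of \citet{lee} for every $d\ge1$ and dispenses with (M4). The proof uses the mixture condition only to obtain smoothness of order $2d$. The next result shows that the change of weights is necessary.

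\begin{proposition}[Undercoverage with data-centered KLIEP weights]\label{prop:kliep}
For $d\ge3$ and $\alpha\in(0,1)$, there are $c>0$ and a model satisfying (M1)--(M4), with $H=L=1$ and one category, such that the following holds. Take $n$ calibration units and $n$ wave-$2$ units. Let the estimated ratio be any nonzero nonnegative combination of Gaussian kernels with the true bandwidth, centered at wave-$2$ covariates. Suppose that it is fitted on data $\mathcal D$ that include wave $2$ and are independent of the calibration sample. Then, for all large $n$, with probability at least $1/2$, the normalized weighted $(1-\alpha)$-quantile has coverage given $\mathcal D$ at most $1-\alpha-cn^{-1/d}$.
\end{proposition}

\section{Optimality of the Guarantee}\label{sec:lower}

Fix $\alpha,d,\beta,\gamma$ and $M\ge2\sqrt d$. Take $U=X\in[0,1]^d$, $Y\in[0,1]^L$ and $S_\ell(x,y)=y_\ell$. An \emph{instance} consists of laws $P_1,P_2$ with continuous $F_\ell$ and a distribution for the data, satisfying Assumptions~\ref{ass:shift}--\ref{ass:smooth}. A \emph{rule} is any possibly randomized map from the data to thresholds $(\qh_1,\dots,\qh_L)$. It may use $\nu$, $\tau$ and the exact target covariate law. Constants in this section depend only on $\alpha,d,\beta,\gamma$.

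\begin{theorem}[Lower bound with hidden pairs]\label{thm:pairs}
Let $L=1$ and $\tau=\nu^{-1/2}$. There are $c,\nu_0>0$ such that, for $\nu\ge\nu_0$ and every rule, some instance satisfies
\[
\Pb\big(\Delta\ge c\,\nu^{-s/(s+d)}\big)\ge1/3.
\]
In this instance, wave $1$ is a Poisson sample of independent clusters of size one or two, with equal weights and $2\nu$ units on average. The rule observes the units but not their cluster labels.
\end{theorem}

Pairs at most double the variance bound for a weighted mean, yet here they determine the exponent of the coverage error. The term $\Lambda/\nu$ in Theorem~\ref{thm:main} corresponds to the own-observation bias that cross-fitting removes for independent data \citep{newey}. Theorem~\ref{thm:pairs} shows that no method can remove its effect when cluster labels are withheld, as they often are in public survey files.

\begin{theorem}[Lower bound with score selection]\label{thm:select}
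Suppose that $\log(eL)\le\nu\tau^2\le L$ and $\tau\le1$. There is $c>0$ such that, for every rule, some instance satisfies $\Pb(\Delta\ge c\tau)\ge1/3$. If $\gamma=0$, some instance also satisfies $\Pb(\Delta\ge ce_*)\ge1/3$.
\end{theorem}

This range of $\tau$ runs from the order for independent clusters to the value implied by \eqref{eq:nu} alone. Together with Corollary~\ref{cor:rate}, the two theorems show that throughout this range \emph{the minimax rate in probability is $\tau+e_*$ whenever $L=1$ or $\gamma=0$}, with no logarithmic gap. For $\gamma=0$ and $\tau\ge\nu^{-d/(4s+2d)}$, the term $e_*$ equals $\nu^{-s/(2s+d)}$, the usual rate for estimating the ratio itself. Extensive selection can therefore cancel the second-order gain.

Both proofs use two priors supported on sums of bumps, as in \citet{robins}. The underlying principle, that clustering can imitate heterogeneity, goes back to \citet{feller} and \citet{bartlett}. \citet{park} use a related confounding of means and covariances on dependency graphs. Our constructions make the two data distributions exactly equal while separating the target coverage.

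\section{Conclusion}

A variance inequality for weighted means is enough for conformal calibration across survey waves with an unknown smooth shift. Local calibration weights give root-$n$ coverage in the model of \citet{lee} and attain the minimax rate over general designs when $L=1$ or $\gamma=0$.

Some limitations remain. Assumption~\ref{ass:design} must hold given the data used to train the scores, which in a clustered survey calls for separate clusters or a separate cycle. The optimal width depends on $\nu$, $\tau$ and $s$, and we have not studied adaptation to them. The lower bounds concern scalar thresholds and do not settle the joint case of many scores and $\gamma>0$. Nonresponse that depends on the outcome in an unknown way is also outside our results.

\clearpage
\begin{center}{\Large\bfseries Supplement}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
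\numberwithin{equation}{section}

\section{Proof of Proposition~\ref{prop:design}}

(a) Write $\Ph_t=\sum_i\mu_i$. By Cauchy--Schwarz, $(\mu_if)^2\le\mu_if^2/\nu$. Independence gives
\[
\operatorname{Var}(\Ph_tf)\le\sum_i\Eb(\mu_if)^2\le P_tf^2/\nu.
\]
Likewise, $\sum_i\Eb\max_\ell(\mu_if_\ell)^2\le P_t\max_\ell f_\ell^2/\nu$, so Lemma~\ref{lem:max} gives \eqref{eq:tau}.

(b) Let $\Omega$ be the stated matrix and $x_i=f(T_i)$. Given the population, $\Ph_tf$ has mean $N^{-1}\sum_ix_i$ and variance $N^{-2}x^\top\Omega x$. The expectation of this variance is at most $\lambda P_tf^2/N$. The conditional mean is unbiased for $P_tf$. If $\varrho_{ij}$ are the maximal correlations, its variance is at most
\[
N^{-2}\sum_{i,j}\varrho_{ij}\,\frac{\Eb x_i^2+\Eb x_j^2}{2}\le\kappa P_tf^2/N.
\]
Adding the two bounds proves \eqref{eq:nu}. For the last claim, $\Omega$ is a covariance matrix with nonpositive off-diagonal entries. Hence, with $y_i=|x_i|$,
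\[
x^\top\Omega x\le2\sum_i\Omega_{ii}x_i^2-y^\top\Omega y\le2|x|^2/\pi_0.\tag*{\qedsymbol}
\]

\section{Proof of Theorem~\ref{thm:main}}

Let $\rho$ be the minimum in \eqref{eq:main}. If $\Lambda>\nu$, then $\rho>1$ and there is nothing to prove. Assume that $\Lambda\le\nu$, so that $\Lambda/\nu\le\rho$.

Put $\bar w=\Pi w$ and $p_j=P_1(A_j)$. Take $\phi_j$ orthonormal in $L^2(P_1)$, so that $|\phi_j|^2\le\Lambda_j$ and $P_1|\phi_j|^2\le k$. The coefficient vector of $\one_{A_j}$ has norm $\sqrt{p_j}$. Consequently,
\begin{equation}\label{eq:lev}
\sqrt{p_j}\,|\phi_j|\ge1\ \text{on }A_j,\qquad p_j\Lambda_j\ge1,\qquad J\le\Lambda.
\end{equation}

\paragraph{Step 1: Cells on which calibration succeeds.}
Define
\[
\Gamma_j=\Ph_1\phi_j\phi_j^\top,\qquad
\xi_j=\Ph_2\phi_j-\Ph_1(\bar w\phi_j)=(\Ph_2-P_2)\phi_j-(\Ph_1-P_1)(\bar w\phi_j).
\]
Applying \eqref{eq:nu} to each coordinate, and Minkowski's inequality to $\xi_j$, gives
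\begin{equation}\label{eq:moments}
\Eb\|\Gamma_j-I\|_{\mathrm F}^2\le\frac{P_1|\phi_j|^4}\nu\le\frac{k\Lambda_j}\nu,\qquad
(\Eb|\xi_j|^2)^{1/2}\le2B\sqrt{k/\nu}.
\end{equation}
Call cell $j$ \emph{good} if $\|\Gamma_j-I\|_{\mathrm F}\le1/2$ and $|\xi_j|\le1/(2B\sqrt{\Lambda_j})$, and \emph{bad} otherwise. By Markov's inequality, the probability $b_j$ that it is bad is at most $20B^4k\Lambda_j/\nu$.

On a good cell, the right side of \eqref{eq:weights} equals $\bar w+\phi_j^\top\Gamma_j^{-1}\xi_j$. The second term has absolute value at most $2\sqrt{\Lambda_j}|\xi_j|\le1/B$. The sum is therefore nonnegative, and
\begin{equation}\label{eq:good}
\wh-\bar w=\phi_j^\top\Gamma_j^{-1}\xi_j\quad\text{on a good cell }A_j.
\end{equation}

\paragraph{Step 2: The linear term.}
Fix functions $g_1,\dots,g_L$ of $T$ with values in $[0,1]$, and write $f_\ell=\Pi g_\ell=\sum_jc_{j\ell}^\top\phi_j$. Bessel's inequality gives $|c_{j\ell}|\le\sqrt{p_j}$. With $\bar f=\sum_j\sqrt{p_j}|\phi_j|$, it follows from \eqref{eq:lev} that
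\[
|f_\ell|\le\bar f,\qquad |g_\ell-f_\ell|\le2\bar f,\qquad P_1\bar f^2\le k.
\]
Since $P_2f_\ell=P_1(\bar wf_\ell)=P_1(\bar wg_\ell)$, we have the identity
\begin{equation}\label{eq:decomp}
\Ph_1(\wh g_\ell)-P_1(\bar wg_\ell)=E_\ell+\sum_jR_{j\ell},
\end{equation}
where
\begin{align*}
E_\ell&=(\Ph_2-P_2)f_\ell+(\Ph_1-P_1)\{\bar w(g_\ell-f_\ell)\},\\
R_{j\ell}&=\Ph_1\{(\wh-\bar w)g_\ell\one_{A_j}\}-c_{j\ell}^\top\xi_j.
\end{align*}
By \eqref{eq:tau},
\begin{equation}\label{eq:linear}
\big(\Eb\max_\ell E_\ell^2\big)^{1/2}\le\tau\sqrt{Bk}+2B\tau\sqrt k\le3B\sqrt k\,\tau.
\end{equation}

\paragraph{Step 3: The remainder on good cells.}
Let $\zeta_{j\ell}=\Ph_1\{(g_\ell-f_\ell)\phi_j\}$. The corresponding $P_1$-integral is zero, so \eqref{eq:tau}, applied to each coordinate, gives
\[
\Eb\max_\ell|\zeta_{j\ell}|^2\le4\tau^2p_jP_1|\phi_j|^4\le4\tau^2kp_j\Lambda_j.
\]
On a good cell, \eqref{eq:good} yields $R_{j\ell}=\xi_j^\top\Gamma_j^{-1}\zeta_{j\ell}$, and hence $|R_{j\ell}|\le2|\xi_j||\zeta_{j\ell}|$. By Cauchy--Schwarz, \eqref{eq:lev} and \eqref{eq:moments},
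\[
\Eb\sum_{j\text{ good}}\max_\ell|R_{j\ell}|\le\frac{8Bk\tau}{\sqrt\nu}\sum_j\sqrt{p_j\Lambda_j}\le\frac{8Bk\tau\Lambda}{\sqrt\nu}.
\]
A good cell also has $\Ph_1(A_j)\le3p_j/2$ and $\Ph_1\{(\wh-\bar w)^2\one_{A_j}\}=\xi_j^\top\Gamma_j^{-1}\xi_j\le2|\xi_j|^2$. The definition of $R_{j\ell}$ thus gives $|R_{j\ell}|\le3\sqrt{p_j}|\xi_j|$. The same expectation is therefore at most $6B\sqrt{kJ/\nu}\le6B\sqrt{k\Lambda/\nu}$. Taking the smaller bound, it is at most $8Bk\rho$.

\paragraph{Step 4: The remainder on bad cells.}
On every cell, $\Ph_1(\bar w\one_{A_j})\le\Ph_2(A_j)+\sqrt{p_j}|\xi_j|$. Both $\wh$ and $\bar w$ are nonnegative at the calibration points, so \eqref{eq:mass} gives
\[
\max_\ell|R_{j\ell}|\le\Ph_2(A_j)+2\sqrt{p_j}|\xi_j|
\le Bp_j+|(\Ph_2-P_2)(A_j)|+2\sqrt{p_j}|\xi_j|.
\]
The last two terms together have $L^2$-norm at most $5B\sqrt{kp_j/\nu}$. Using $p_j\Lambda_j\ge1$,
\[
\Eb\Big[\one\{j\text{ bad}\}\max_\ell|R_{j\ell}|\Big]\le Bp_jb_j+5B\sqrt{kp_jb_j/\nu}\le43B^5kp_j\Lambda_j/\nu.
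\]
Summing over $j$ and adding Step 3, we obtain
\begin{equation}\label{eq:rem}
\Eb\max_\ell\Big|\sum_jR_{j\ell}\Big|\le51B^5k\rho.
\end{equation}

\paragraph{Step 5: From weighted means to coverage.}
Nonnegative weights allow us to work at deterministic quantiles, a device also used by \citet{poura}. Suppose that each $g_\ell$ is zero or has the form $\one\{S_\ell\le q\}$ or $\one\{S_\ell<q\}$. Then $|P_2g_\ell-P_1(\bar wg_\ell)|\le D$. For closed half-lines this follows by conditioning on $U$ and using $w-\bar w\perp\Pi m_{\ell,q}$; open half-lines follow by a limit.

Let $\varepsilon$ be the right side of \eqref{eq:main}. Apply Markov's inequality to \eqref{eq:linear} and \eqref{eq:rem}, each with failure probability $\delta/4$. By \eqref{eq:decomp}, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:event}
\max_\ell|\Ph_1(\wh g_\ell)-P_2g_\ell|<\varepsilon.
\end{equation}

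For undercoverage, we may assume that $\varepsilon<1-\alpha$. Let $q_\ell^-=\inf\{q:F_\ell(q)\ge1-\alpha-\varepsilon\}$ and $g_\ell=\one\{S_\ell<q_\ell^-\}$. On \eqref{eq:event}, $\Ph_1(\wh g_\ell)<1-\alpha$. Thus $\qh_\ell\ge q_\ell^-$ and $F_\ell(\qh_\ell)\ge1-\alpha-\varepsilon$ for all $\ell$.

For overcoverage, we may assume that $\varepsilon<\alpha$. If $F_\ell$ is continuous, choose $q_\ell^+$ with $F_\ell(q_\ell^+)=1-\alpha+\varepsilon$ and take $g_\ell=\one\{S_\ell\le q_\ell^+\}$; otherwise take $g_\ell=0$. On \eqref{eq:event}, $\qh_\ell\le q_\ell^+$ for every continuous $F_\ell$. A union bound over the two choices of $(g_\ell)$ completes the proof.\qed

\section{Proofs of Corollaries~\ref{cor:rate} and~\ref{cor:lee}}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
The cell with center $x_j\in K_z$ lies in $\Bb(x_j,2h)$ and contains $K_z\cap\Bb(x_j,h/3)$. It therefore contains a ball $\Bb_j$ of radius $h/(3M)$, and lies in the concentric ball of radius $3h$. By rescaling and the equivalence of norms on polynomials of bounded degree,
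\[
\sup_{A_j}v^2\le Ch^{-d}\int_{\Bb_j}v^2\,dx\le CMh^{-d}P_1v^2,\qquad v\in\Vc_j.
\]
Thus $\Lambda_j$ and $\Lambda$ are at most $Ch^{-d}$, after changing $C$.

Smoothness provides $v_j\in\Vc_j$ with $|w-v_j|\le M(2h)^\beta$ on $A_j$. Since projection contracts the $L^2$-norm on each cell,
\[
\sup_{A_j}|\Pi w-w|\le\big(1+\sqrt{p_j\Lambda_j}\big)M(2h)^\beta.
\]
This is at most $Ch^{\beta-d/2}$ in general, and at most $Ch^\beta$ when the density is bounded above. By Assumption~\ref{ass:smooth}(ii), it is at most $1/(2M)$ for $h\le h_0(d,\beta,\gamma,M)$. Theorem~\ref{thm:main} then applies with $B=2M$, and
\[
D\le\|w-\Pi w\|_{L^2(P_1)}\sup_{\ell,q}\|m_{\ell,q}-\Pi m_{\ell,q}\|_{L^2(P_1)}\le M^2(2h)^s.
\]
For $h>h_0$, the claim follows from $\Delta\le1$ by enlarging $C$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lee}]
Take $P_1=\sum_\gb p_{2\gb}P_{1\gb}$. Given the training data, the remaining units are independent, $\Eb\Ph_t=P_t$, and each weight in \eqref{eq:leeweights} is at most $1/\nu$. Proposition~\ref{prop:design}(a) gives Assumption~\ref{ass:design} with $\tau=4\sqrt{\log(eL)/\nu}$. For a category $z$ in subgroup $\gb$, Assumption~\ref{ass:shift} holds with
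\[
w(x,z)=r_z(x)\,P_{2\gb}(Z=z)/P_{1\gb}(Z=z).
\]

We verify Assumption~\ref{ass:smooth} with $\beta=2d$ and $\gamma=0$. By convexity, shrinking a fixed ball in $K_z$ toward $x\in K_z$ gives (i). Condition (ii) holds because the wave-$2$ density is bounded below and $r_z$ is bounded above. A Gaussian mixture with finite mixing measure has bounded derivatives of each order, so Taylor's theorem gives (iii).

Cover $K_z$ by at most $Ch^{-d}$ balls of radius $h/2$ centered in $K_z$. The corresponding subgroup has at least $p_{2\gb}\nu$ training units. Each has category $z$ and falls in a given ball with probability at least $ch^d$. All balls in all categories are therefore hit, except with probability at most
\[
Ch^{-d}\exp(-c\nu h^d)=C\nu^{1/4}\exp(-c\nu^{3/4})\le C'\nu^{-1/2}.
\]
When they are hit, every point of $K_z$ is within $2h$ of a center, and Corollary~\ref{cor:rate} applies given the training data. We have $h^\beta=\nu^{-1/2}\le\tau$ and $\rho_h\le\tau\nu^{-1/4}$. Integrating the bound on the $(1-\delta)$-quantile of $\Delta\le1$, its conditional mean is at most
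\[
\nu^{-1}+C\int_{1/\nu}^1\big(\tau+\tau\delta^{-1/2}+\tau\nu^{-1/4}\delta^{-1}\big)\,d\delta\le C'\tau.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:kliep}}

For $u\in[0,1]^d$, let $Q_u$ be the law on $[0,1]^d$ with density proportional to $\exp(-|x-u|^2/2)$. This density is at most $e^{d/2}$. Let $X$ be uniform in wave $1$ and have law $Q_0$ in wave $2$. Take $Y=d-\sum_iX^{(i)}$, where $X^{(i)}$ are the coordinates, and $S(x,y)=|y|$. The mixing measure in (M3) is a point mass at the origin.

Put $G_u(q)=Q_u(S\le q)$. Differentiation gives
\[
\partial G_u(q)/\partial u_i=\operatorname{Cov}_{Q_u}\big(\one\{S\le q\},X^{(i)}\big).
\]
For $0<q<d$ this is positive. Indeed, the coordinates are independent with positive densities, so $Q_u(S\le q\mid X^{(i)})$ is nondecreasing and nonconstant. Let $\mathcal I\subset(0,d)$ be a compact neighborhood of the $(1-\alpha)$-quantile of $G_0$. By continuity and compactness, there is $c_1>0$ such that
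\[
G_u(q)\ge G_0(q)+c_1\|u\|_1,\qquad u\in[0,1]^d,\ q\in\mathcal I.
\]

For small $c_2>0$, a union bound shows that, with probability at least $1/2$, all wave-$2$ points satisfy $\|X_{2i}\|_1\ge c_2n^{-1/d}$. Condition on $\mathcal D$ in this event. Put $\varepsilon=c_1c_2n^{-1/d}/2$, and define $q_n$ by $G_0(q_n)=1-\alpha-\varepsilon$. For large $n$, $q_n\in\mathcal I$.

Rescale the estimated ratio $\widehat r$ so that $P_1\widehat r=1$; this does not change the quantile. Then $\widehat r$ is the density of a mixture of the laws $Q_{X_{2i}}$. Hence $\widehat r\le e^{d/2}$ and
\[
P_1\big[\widehat r\,\big(\one\{S\le q_n\}-(1-\alpha)\big)\big]\ge\varepsilon.
\]
By Hoeffding's inequality, the calibration average of this integrand is positive except with probability $\exp(-2ne^{-d}\varepsilon^2)$, which is $o(\varepsilon)$ because $d\ge3$. When it is positive, the weighted quantile is at most $q_n$. The coverage given $\mathcal D$ is thus at most $1-\alpha-\varepsilon+o(\varepsilon)$.\qed

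\section{Proof of Theorem~\ref{thm:pairs}}\label{app:pairs}

\paragraph{Notation for both lower bounds.}
In every instance, $X$ is uniform under $P_2$, and wave $2$ is an independent, equally weighted i.i.d.\ sample of size $\lceil16\nu\rceil$. It satisfies Assumption~\ref{ass:design} by Proposition~\ref{prop:design}(a), and its law is the same in all instances. Thresholds may be clipped to $[0,1]$. For $y,q\in[0,1]$, define
\[
\psi(y)=\one\{y\le1-\alpha\}-(1-\alpha),\qquad
\Psi(q)=\int_0^q\psi(y)\,dy,\qquad F^\theta(q)=q-\theta\Psi(q).
\]
Fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$ with $|\varphi|\le1$ and $\int\varphi=0$. For an integer $1/h$, divide $[0,1]^d$ into $J=h^{-d}$ cubes $A_j$ with lower corners $x_j$, and put $\varphi_j(x)=\varphi((x-x_j)/h)$. We use source laws under which $(X,Y_\ell)$ has density
\begin{equation}\label{eq:bump}
1+\sum_j\varphi_j(x)\{a_j+b_j\psi(y_\ell)\},\qquad |a_j|\le c_0h^\beta,\quad|b_j|\le c_0h^\gamma,
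\end{equation}
where $c_0\le1/36$ is the constant of Lemma~\ref{lem:bump}. That lemma verifies the regularity conditions and shows that $F_\ell=F^\theta$, with
\begin{equation}\label{eq:theta}
\theta=\frac1J\sum_j\vartheta(a_j,b_j),\qquad
\vartheta(a,b)=-b\int\frac{\varphi}{1+a\varphi}=ab\int\frac{\varphi^2}{1+a\varphi}.
\end{equation}

\paragraph{Step 1: The design.}
Put $n=2\nu$, $1/h=\lceil n^{1/(s+d)}\rceil$ and $\bar n=nh^d$. Then
\begin{equation}\label{eq:nbar}
h^s\le1/\bar n\le2^{s+d}h^s.
\end{equation}
Fix a cube $A_j$. Let $\mu$ be the uniform probability law on $A_j\times[0,1]$, and set $u(x,y)=\varphi_j(x)$ and $v(x,y)=\varphi_j(x)\psi(y)$. Both are bounded by one and have $\mu$-mean zero. For $(a,b)$ as in \eqref{eq:bump} and $|\kappa|\le1$, draw independent Poisson processes of single units and of pairs, with intensities
\[
\bar n\big\{\tfrac12+au(T)+bv(T)\big\}\mu(dT)
\quad\text{and}\quad
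\frac{\bar n}4\{1+\kappa u(T)v(T')\}\mu(dT)\mu(dT').
\]
Do this independently in each cube, with parameters $(a_j,b_j,\kappa_j)$. The data are the unordered collection of all units, each with weight $1/n$.

The mean measure of the units in the cube is $\bar n(1+au+bv)\mu$. Hence $\Eb\Ph_1=P_1$, with density \eqref{eq:bump}. The variance of a Poisson sum is the integral of the squared summand against the intensity. Since $\{f(T)+f(T')\}^2\le2f(T)^2+2f(T')^2$, we get $\operatorname{Var}(\Ph_1f)\le2P_1f^2/n=P_1f^2/\nu$. Every parameter choice therefore defines an instance.

\paragraph{Step 2: An identity for the law of the data.}
For measurable $f$ with values in $(-1,0]$, let $\mathcal G_f=\Eb\prod_T\{1+f(T)\}$, where the product runs over the units in the cube. This functional determines the law of a point process, and equals $\exp(\lambda f)$ for a Poisson process with finite intensity $\lambda$ \citep[Chapters 2 and 3]{last}. Applying the latter formula to singles and to pairs gives
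\[
\log\mathcal G_f=\bar n\Big\{\mu f+a\,\mu(uf)+b\,\mu(vf)+\tfrac14(\mu f)^2+\tfrac\kappa4\,\mu(uf)\mu(vf)\Big\}.
\]
In particular, for every such $f$,
\begin{equation}\label{eq:heat}
\partial_\kappa\mathcal G_f=\frac1{4\bar n}\,\partial_a\partial_b\mathcal G_f.
\end{equation}

\paragraph{Step 3: Two priors with the same data distribution.}
Fix a smooth probability density $\chi_0$ with compact support in $(-1,1)$. With $r_a=c_0h^\beta$ and $r_b=c_0h^\gamma$, define
\[
\chi(a,b,\kappa)=\frac{\chi_0(a/r_a)\chi_0(b/r_b)\chi_0(\kappa)}{r_ar_b},\qquad
\eta=\partial_\kappa\chi+\frac1{4\bar n}\partial_a\partial_b\chi.
\]
Integration by parts and \eqref{eq:heat} give $\int\eta=0$ and $\int\mathcal G_f\,\eta=0$ for all $f$. Since $\vartheta$ does not depend on $\kappa$ and $\partial_a\partial_b\vartheta=\int\varphi^2/(1+a\varphi)^2$, integration by parts also gives
\[
\int\vartheta\,\eta=\frac1{4\bar n}\int\chi\,\partial_a\partial_b\vartheta\ge\frac{\int\varphi^2}{8\bar n}>0.
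\]
By \eqref{eq:nbar}, $\int|\eta|\le C\{1+1/(\bar nr_ar_b)\}\le C'$.

The positive and negative parts of $\eta$ have the same nonzero mass. Normalize them to probability laws $\pi^+$ and $\pi^-$. The preceding identities show that these priors induce the same law for the units in the cube, whereas
\[
\pi^+\vartheta-\pi^-\vartheta\ge c_1h^s
\]
for a constant $c_1>0$. Drawing the parameters independently across cubes gives two priors under which the complete data have the same law.

\paragraph{Step 4: Conclusion.}
Couple the two experiments by drawing the data first and then drawing one parameter vector from each posterior. Let $\theta^\pm$ be the resulting values of \eqref{eq:theta}, and $\Delta^\pm$ the losses of the same threshold. Since $|\vartheta|\le h^s$, Chebyshev's inequality shows that each $\theta^\pm$ is within $c_1h^s/4$ of its mean, except with probability $16/(c_1^2J)$. For large $\nu$, it follows that $\theta^+-\theta^-\ge c_1h^s/2$ with probability at least $3/4$. On this event, Lemma~\ref{lem:sep} gives
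\[
\max(\Delta^+,\Delta^-)\ge\alpha(1-\alpha)c_1h^s/12.
\]
Under one of the priors, the loss is therefore this large with probability at least $3/8$. The same holds for at least one instance. As $h^s$ is of order $\nu^{-s/(s+d)}$, the theorem follows.\qed

\section{Proof of Theorem~\ref{thm:select}}

We keep the notation of Section~\ref{app:pairs}.

\paragraph{Step 1: Two readings of one sample.}
We will construct a random law $\widetilde P$ with $\widetilde P(X\in A_j)=1/J$. Given $\widetilde P$, draw $\lceil64\nu/J\rceil$ independent units from $\widetilde P(\cdot\mid X\in A_j)$ for each $j$, and let $\Ph_1$ be their empirical measure.

Let $\mathcal F$ be a $\sigma$-field generated by some of the randomness defining $\widetilde P$. Conditionally on $\mathcal F$, the data form a two-stage sample from $P_1=\Eb(\widetilde P\mid\mathcal F)$. Apply Proposition~\ref{prop:design}(a) given $\widetilde P$ and then average. This bounds $\Ph_1-\widetilde P$ as in \eqref{eq:nu} and \eqref{eq:tau}, with parameters $(64\nu,\tau/2)$. By Minkowski's inequality, Assumption~\ref{ass:design} holds if $\widetilde P-P_1$ satisfies the same two bounds with parameters $(4\nu,\tau/2)$.

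We verify this using two types of terms in $d\widetilde P/dP_1-1$. All statements are conditional on $\mathcal F$, and $I$ denotes an index in $[L]$.

\emph{Type A} is $\sum_jz_j$, where the random functions $z_j$ are independent and centered given $I$, and $|z_j|\le4c_0\sqrt{J/\nu}\,\one_{A_j}$. Then $\{P_1(fz_j)\}^2\le16c_0^2P_1(f^2\one_{A_j})/\nu$. By independence, Lemma~\ref{lem:max} and $\log(eL)\le\nu\tau^2$, the two second moments for this term are at most
\[
16c_0^2P_1f^2/\nu\qquad\text{and}\qquad256c_0^2\tau^2P_1\max_\ell f_\ell^2.
\]

\emph{Type B} is $\sum_j\eta_jv_{jI}$, where $I$ is uniform, and the fixed functions $v_{j\ell}$ are orthogonal in $L^2(P_1)$ with $P_1v_{j\ell}^2\le4/J$. Given $I$, the variables $\eta_j$ are independent and centered, with $|\eta_j|\le c_0\tau\sqrt J$. Bessel's inequality gives
\[
\Eb\Big\{\sum_j\eta_jP_1(fv_{jI})\Big\}^2\le\frac{c_0^2\tau^2J}L\sum_{j,\ell}\{P_1(fv_{j\ell})\}^2\le\frac{4c_0^2\tau^2}LP_1f^2.
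\]
Use $\tau^2/L\le1/\nu$ for one function, and sum over $\ell$ for $L$ functions. The two second moments are then at most $4c_0^2P_1f^2/\nu$ and $4c_0^2\tau^2P_1\max_\ell f_\ell^2$.

Since $18c_0\le1/2$, a sum of at most one term of each type satisfies the required bounds. We will use two $\sigma$-fields $\mathcal F_0$ and $\mathcal F_1$, which assign losses $\Delta^0$ and $\Delta^1$ to the same thresholds. As before, if $\Pb\{\max(\Delta^0,\Delta^1)\ge x\}\ge3/4$, then some instance has $\Pb(\Delta\ge x)\ge3/8$.

\paragraph{Step 2: The term $\tau$.}
Take $J=1$. Let $I$ be uniform on $[L]$, let $\sigma$ be an independent uniform sign, and give $\widetilde P$ the density $1+c_0\tau\sigma\psi(y_I)$. For trivial $\mathcal F_0$, the law $P_1$ is uniform and the perturbation is of type B. For $\mathcal F_1$ generated by $(I,\sigma)$, we have $P_1=\widetilde P$. In both cases $w=1$ and each $m_{\ell,q}$ is constant. The function $F_I$ equals $F^0$ in the first reading and $F^{-c_0\tau\sigma}$ in the second. Lemma~\ref{lem:sep} proves the first claim.

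\paragraph{Step 3: The term $e_*$.}
Let $\gamma=0$ and $1/h=\lfloor1/h_*\rfloor$. Then $h_*\le h\le2h_*$, and hence
\[
2^{-d}e_*\le\rho_h\le e_*\le h^\beta\le1.
\]
Since $\tau\ge\nu^{-1/2}$, the inequality $\rho_h\le1$ implies $J\le\nu$. Put $a_0=c_0\sqrt{J/\nu}\le c_0$ and $\epsilon=\min(1,\tau\sqrt J)$, so that $a_0\epsilon=c_0\rho_h$.

Let $\Phi_\pm(v)=(1+v)/2\mp\epsilon(1-v^2)/4$ be the distribution functions of the densities $(1\pm\epsilon v)/2$ on $[-1,1]$. Take a uniform index $I\in[L]$, uniform signs $\sigma_j$, and uniform variables $\omega_{j\ell}\in(0,1)$, all independent. Define
\[
V_j=\Phi_{\sigma_j}^{-1}(\omega_{jI}),\qquad
\bar V_{j\ell}=\tfrac12\big\{\Phi_+^{-1}(\omega_{j\ell})+\Phi_-^{-1}(\omega_{j\ell})\big\}.
\]
Each $V_j$ is uniform on $[-1,1]$, and Bayes' formula gives $\Eb(\sigma_j\mid V_j)=\epsilon V_j$. Because $|\Phi_\pm^{-1}(\omega)-(2\omega-1)|\le\epsilon/2$, we also have $|V_j-\bar V_{jI}|\le\epsilon/2$. For $x\in A_j$, give $\widetilde P$ the density
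\begin{equation}\label{eq:ptilde}
\big[1+\varphi_j(x)\{a_0\sigma_j+c_0V_j\psi(y_I)\}\big]\prod_{\ell\ne I}\big\{1+c_0\bar V_{j\ell}\varphi_j(x)\psi(y_\ell)\big\}.
\end{equation}

Let $\mathcal F_0$ be generated by all the $\omega_{j\ell}$. Averaging over the signs shows that $P_1$ has density $\prod_{\ell=1}^L\{1+c_0\bar V_{j\ell}\varphi_j\psi(y_\ell)\}$ on $A_j$. Thus $w=1$ and $F_\ell=F^0$ for every $\ell$. With $u_{j\ell}=\varphi_j/\{1+c_0\bar V_{j\ell}\varphi_j\psi(y_\ell)\}$,
\[
\frac{d\widetilde P}{dP_1}-1=\sum_ja_0\sigma_ju_{jI}+\sum_jc_0(V_j-\bar V_{jI})\psi(y_I)u_{jI}.
\]
The first sum is of type A, since $|u_{j\ell}|\le2\cdot\one_{A_j}$. The second is of type B with $v_{j\ell}=\psi(y_\ell)u_{j\ell}$. These functions are orthogonal because different cubes are disjoint, the $Y_\ell$ are independent given $X$ under $P_1$, and each $v_{j\ell}$ has conditional mean $\varphi_j\int\psi=0$.

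Let $\mathcal F_1$ be generated by $I$, all the $V_j$, and the $\omega_{j\ell}$ with $\ell\ne I$. Given $\mathcal F_1$, the signs are independent with means $\epsilon V_j$. Hence $P_1$ has density \eqref{eq:ptilde} with $a_0\sigma_j$ replaced by $a_j=c_0\rho_hV_j$. Putting $b_j=c_0V_j$, we find that
\[
\frac{d\widetilde P}{dP_1}-1=\sum_j\frac{a_0(\sigma_j-\epsilon V_j)\varphi_j}{1+\varphi_j\{a_j+b_j\psi(y_I)\}}
\]
is of type A. The pair $(X,Y_I)$ has a density of the form \eqref{eq:bump}. Since $\gamma=0$ places no condition on the other coordinates, Assumption~\ref{ass:smooth} holds in both readings. By \eqref{eq:theta}, the second reading has $F_I=F^\theta$ with
\[
\theta\ge\frac{c_0^2\rho_h\int\varphi^2}{2}\cdot\frac1J\sum_jV_j^2.
\]
The fraction of indices with $|V_j|<1/8$ has mean $1/8$, so it is below $1/2$ with probability at least $3/4$. On that event, $J^{-1}\sum_jV_j^2\ge1/128$ and $\theta\ge ce_*$. Lemma~\ref{lem:sep} completes the proof.\qed

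\section{Useful Lemmas}

The first lemma is a version of Nemirovski's inequality \citep{dumbgen}. The other two use the notation of Section~\ref{app:pairs}.

\begin{lemma}\label{lem:max}
For finitely many independent square-integrable random vectors $V_i\in\Rb^L$,
\[
\Eb\Big\|\sum_i(V_i-\Eb V_i)\Big\|_\infty^2\le16\log(eL)\sum_i\Eb\|V_i\|_\infty^2.
\]
\end{lemma}

\begin{proof}
By symmetrization, the left side is at most $4\Eb\|\sum_i\sigma_iV_i\|_\infty^2$, with independent uniform signs $\sigma_i$. Given the $V_i$, each coordinate $R_\ell$ of this sum is sub-Gaussian with variance proxy $v=\sum_i\|V_i\|_\infty^2$. If $v>0$, this gives $\Eb_\sigma\exp\{R_\ell^2/(4v)\}\le\sqrt2$. Jensen's inequality then yields $\Eb_\sigma\max_\ell R_\ell^2\le4v\log(\sqrt2L)$.
\end{proof}

\begin{lemma}\label{lem:bump}
There is $c_0\in(0,1/36]$, depending only on $d,\beta,\gamma$ and $\varphi$, with the following property. Suppose that $(X,Y_\ell)$ has $P_1$-density \eqref{eq:bump}, Assumption~\ref{ass:shift} holds, and $X$ is uniform under $P_2$. Then the conditions of Assumption~\ref{ass:smooth} on the covariates, on $w$ and on the functions $m_{\ell,q}$ for this $\ell$ hold for every $M\ge2\sqrt d$. Moreover, $F_\ell=F^\theta$ with $\theta$ as in \eqref{eq:theta}.
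\end{lemma}

\begin{proof}
Shrinking the inscribed ball of the cube toward $x$ by the factor $r/\sqrt d$ gives condition (i). The density of $X$ and its reciprocal $w$ lie in $[1/2,2]$. For $q\in[0,1]$,
\[
w-1=-\sum_j\frac{a_j\varphi_j}{1+a_j\varphi_j},\qquad
m_{\ell,q}-q=\Psi(q)\sum_j\frac{b_j\varphi_j}{1+a_j\varphi_j}.
\]
Integrating the second identity over $x$ gives \eqref{eq:theta}.

Both right sides are infinitely differentiable on $\Rb^d$. For $i\le\lceil\max(\beta,\gamma)\rceil$, their derivatives of order $i$ are bounded by $Cc_0h^{\beta-i}$ and $Cc_0h^{\gamma-i}$, respectively. For $i=\lceil\beta\rceil-1$, the increments of the $i$th derivatives of $w$ are therefore at most
\[
C'c_0h^{\beta-i}\min(1,|x-x'|/h)\le C'c_0|x-x'|^{\beta-i}.
\]
By Taylor's theorem, $w$ is $(\beta,M)$-smooth when $c_0$ is small. The same argument applies to $m_{\ell,q}$ if $\gamma>0$, and there is nothing to check if $\gamma=0$.
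\end{proof}

\begin{lemma}\label{lem:sep}
For $|\theta|,|\theta'|\le1$ and $q\in[0,1]$,
\[
\max\big\{|F^\theta(q)-(1-\alpha)|,\ |F^{\theta'}(q)-(1-\alpha)|\big\}\ge\alpha(1-\alpha)|\theta-\theta'|/6.
\]
\end{lemma}

\begin{proof}
Let $\varepsilon$ be the left side. Then $|\theta-\theta'|\Psi(q)\le2\varepsilon$. The function $\Psi$ is nonnegative and $1$-Lipschitz, with $\Psi(1-\alpha)=\alpha(1-\alpha)$. Hence
\[
\alpha(1-\alpha)\le\Psi(q)+|q-(1-\alpha)|\le2\Psi(q)+\varepsilon.
\]
Multiplying by $|\theta-\theta'|\le2$ gives $\alpha(1-\alpha)|\theta-\theta'|\le6\varepsilon$.
\end{proof}

\end{document}
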